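# Convergence of E-COACH When the Trainer Must Estimate the Policy: Tight Bounds on the Trainer's Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—Advantage feedback tells an agent how an action compares with its usual behavior. The convergence proof for E-COACH gives the trainer the agent's exact policy, but a real trainer learns that policy by watching. We show how far the guarantee extends to such trainers. Let $m$ be the trainer's memory and $H=1/(1-\gamma)$ the horizon. For a Bayesian trainer with $m\le H/25$, we give a one-state task on which E-COACH converges to a return of at most $2m$, although the optimum is $H$ and every feedback signal has the correct sign. This threshold is tight up to a constant: if $m\ge 4H$, then in every finite task with exploring starts, E-COACH can converge only to an optimal policy. For learners that maximize total feedback globally, the tight threshold is instead $\Theta(H^{3/2})$.

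## 1 Introduction

We study E-COACH (Algorithm 1), which Shah et al. (2021) proposed as a single learning rule for reward, policy, and advantage feedback. Their Theorem 4 rests on the fact that, under the feedback $A^\pi(s,a)$, the expected update is the policy gradient.

Shah et al. motivate this feedback as a comparison with the agent's recent behavior, yet their proof uses a trainer who knows $\pi$ and is unaffected by what the agent does. MacGlashan et al. (2017), who introduced COACH, note that real trainers estimate $\pi$ from the agent's actions. They leave the gap between the estimate and the policy to future work.

**Algorithm 1** E-COACH (Shah et al., 2021), with learning rate $\alpha_n$ in episode $n$

```
θ ← 0
for episode n = 0, 1, 2, ...
    e ← 0
    for t = 0, 1, 2, ...
        draw a_t from π_θ(s_t, ·); receive feedback f_t and state s_{t+1}
        e ← e + ∇ log π_θ(s_t, a_t)
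        θ ← θ + α_n γ^t f_t e
```

When the trainer estimates the policy, a good action raises the trainer's expectations and so lowers later feedback. The eligibility trace charges that loss to the good action. Economists call this kind of incentive the ratchet effect (Weitzman, 1980).

We determine how much memory the trainer needs to overcome it. 1) With a **short memory**, E-COACH learns to underperform and obtains only a fraction $2m/H$ of the optimal return. 2) With a **long memory**, its expected update has relative error of order $H/m$, and $m\ge 4H$ rules out suboptimal limits. This bound does not depend on the numbers of states and actions or on any reward gap. 3) A **stronger optimizer** needs a trainer with memory of order $H^{3/2}$.

Carroll et al. (2024) show in general that agents with long horizons can profit from influencing their evaluators. Here the trainer's preferences never change, and only its estimate of the agent does. To our knowledge, no upper or lower bound on the required memory was previously known.

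## 2 Background

We use a finite MDP $\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$ with rewards in $[0,1]$, discount $\gamma\in(0,1)$, and start distribution $\mu$. The measure $T(\cdot\mid s,a)$ may have mass less than one. The missing mass ends the episode, after which all per-step quantities are zero. If an episode never ends, its total update converges absolutely and the next episode starts from the limit.

Write $(TV)(s,a)=\sum_{s'}T(s'\mid s,a)V(s')$, $r_t=R(s_t,a_t)$, and $A^\pi=Q^\pi-V^\pi$. The return and the unnormalized visitation measure are
$$J(\pi)=\sum_s\mu(s)V^\pi(s),\qquad d^\pi(s)=\sum_t\gamma^t\,\mathbb P(s_t=s).$$

Policies are tabular softmax, $\pi_\theta(s,a)\propto e^{\theta(s,a)}$. The parameter and policy at the start of episode $n$ are $\theta_n$ and $\pi_n$, and $e_t$ is the trace after step $t$. The rates $\alpha_n\in(0,1]$ are nonincreasing, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Constants hidden in $O(\cdot)$ may depend on the MDP and on $m$.

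The trainer holds a *reference policy* $\hat\pi_t$ and gives feedback
$$f_t=A^{\hat\pi_t}(s_t,a_t).$$
It then revises the reference at $s_t$. We consider two trainers with integer memory $m\ge2$.

* The **Bayesian trainer** starts each episode with a Dirichlet prior of strength $m$, centered on the agent's true policy $\pi=\pi_n$. If $N_t$ counts occurrences before step $t$ of this episode, then
$$\hat\pi_t(s,a)=\frac{m\pi(s,a)+N_t(s,a)}{m+N_t(s)}.$$
The trainer analyzed by Shah et al. is the case $m=\infty$.
* The **forgetful trainer** never sees $\theta$. It starts from the uniform policy, replaces $\hat\pi(s_t,\cdot)$ by $(1-\frac1m)\hat\pi(s_t,\cdot)+\frac1m\delta_{a_t}$ after each step, and keeps its reference between episodes.

Put $U_t=V^{\hat\pi_t}$. The *ratchet term*
$$b_t=\gamma\,T(U_{t+1}-U_t)(s_t,a_t)$$
measures how much step $t$ raises the trainer's expectations of what follows.

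**Lemma 1:** For any behavior of the agent, conditionally on the history through $a_t$,
$$\mathbb E\sum_{k\ge t}\gamma^{k-t}f_k=\mathbb E\sum_{k\ge t}\gamma^{k-t}(r_k-b_k)-U_t(s_t).$$

**Proof:** We have $f_k=r_k-b_k+\gamma(TU_{k+1})(s_k,a_k)-U_k(s_k)$. Since $U_{k+1}$ is fixed before $s_{k+1}$ is drawn, the last two terms telescope in expectation. $\Box$

This is the telescoping argument of potential-based shaping (Ng et al., 1999). A trainer who gave $f_t+b_t$ would be using the dynamic shaping of Devlin and Kudenko (2012) and would cause no bias. Advantage feedback omits $b_t$.

Let $g$ be the expectation of $\sum_k\gamma^ke_kf_k$ over an episode in which the policy is held fixed, given the trainer's opening reference. The term $U_t(s_t)$ in Lemma 1 is a baseline, so
$$g=\mathbb E\sum_k\gamma^ke_k(r_k-b_k)=\nabla J-\mathbb E\sum_k\gamma^ke_kb_k.\tag{1}$$
Write $g_n$ for its value in episode $n$. The next lemma accounts for sampling noise and for the updates made within an episode.

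**Lemma 2:** We have $\theta_{n+1}=\theta_n+\alpha_ng_n+\zeta_n$, where $\zeta_n$ is a martingale difference of size $O(\alpha_n)$ plus a term of size $O(\alpha_n^2)$. Hence $\sum\zeta_n$ converges almost surely, and its partial sums exceed any fixed positive norm with probability $O(\sum\alpha_n^2)$.

**Proof:** Since $|f_t|\le H$ and $\|e_t\|_2\le2(t+1)$, the parameter moves by at most $2\alpha_nH^3$ during the episode. The softmax policy and its score are Lipschitz in $\theta$. We can therefore couple the actual episode with one run at $\pi_n$ so that they agree through step $t$ except with probability $O(\alpha_n(t+1))$. While they agree, their feedback is equal and their traces differ by $O(\alpha_n(t+1))$. The expected updates thus differ by $\sum_t\gamma^tO(\alpha_n^2(t+1)^2)=O(\alpha_n^2)$. The remaining claims follow from martingale convergence and Doob's inequality. $\Box$

## 3 E-COACH Under Short-Memory Feedback

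The *stay-or-quit task* has one state and two actions. **Stay** earns reward 1 and continues. **Quit** earns 0 and ends the episode. Always staying is optimal and has return $H$.

Suppose the reference quits with probability $\hat x\in(0,1)$, and put
$$W(\hat x)=\frac1{1/H+\gamma\hat x}.$$
Its value is $U=(1-\hat x)W$, and $1+\gamma U=W$. Staying receives feedback $\hat xW>0$, and quitting receives $-U<0$. So the trainer always praises the right action and always punishes the wrong one.

**Theorem 1:** Run E-COACH on the stay-or-quit task. Each of the following holds with probability $1-O(\sum\alpha_n^2)$.

(a) With the Bayesian trainer and $H\ge25m$, we have $J(\pi_n)\le2m$ for all $n$, and $\pi_n$ converges.

(b) With the forgetful trainer and $H\ge Cm$, we have $J(\pi_n)\le2m$ for all $n$. Here $C$ is a large absolute constant.

**Proof:** Let $x$ be the agent's probability of quitting. It starts at $1/2$ and is a decreasing function of $\phi=\theta(\text{stay})-\theta(\text{quit})$. Since $J\le1/x$, the bound on the return follows if $x$ never falls below $1/(2m)$.

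*The drift.* A quit has $r_k-b_k=0$. Steps $0,\dots,k$ are all stays with probability $(1-x)^{k+1}$, and the trace then moves $\phi$ by $2x(k+1)$ per unit of feedback. On this event $b_k=W(\hat x_{k+1})-W(\hat x_k)\ge0$, where $\hat x_k$ is the reference after $k$ stays. In this proof $b_k$ denotes that value. Put $z=\gamma(1-x)$, so that $1-z\ge x$. By (1), the drift of $\phi$ is
$$h=\Gamma(x)(1-\beta),\qquad \Gamma(x)=\frac{2x(1-x)}{(1-z)^2},\qquad \beta=\sum_kp_kb_k,\tag{2}$$
where $p_k=(1-z)^2(k+1)z^k$ is a probability distribution. Under it, the mean of $k+1$ is $(1+z)/(1-z)\le2/x$.

*The Bayesian trainer.* Here $\hat x_k=mx/(m+k)$, so
$$b_k=\frac{\gamma mx}{\left(\gamma mx+\frac{m+k}H\right)\left(\gamma mx+\frac{m+k+1}H\right)}\ge\frac{\gamma mx}{\left(\gamma mx+\frac{m+k+1}H\right)^2}.$$
The last expression is convex and decreasing in $k$. Jensen's inequality gives
$$\beta\ge\frac{\gamma mx}{\left(\gamma mx+\frac mH+\frac2{xH}\right)^2}.\tag{3}$$
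At $x=1/(2m)$ the numerator is at least $0.49$, because $H\ge50$. The denominator is $(\gamma/2+5m/H)^2<0.49$. So $h<0$ at this point. By continuity, $h<0$ on a closed interval $I\subset(0,\frac12)$ with left endpoint $1/(2m)$.

*The forgetful trainer.* Choose a closed interval $I\subset[0.5/m,\,0.55/m]$ with left endpoint $1/(2m)$, short enough that $\frac23\Gamma_1\le\Gamma\le\Gamma_1$ on $I$ for some constant $\Gamma_1$.

Let $y_n$ be the reference's quit probability when episode $n$ opens. Almost surely every episode ends in a quit, since $\theta$ is bounded within an episode. If episode $n$ has $K$ stays, then
$$y_{n+1}=\tfrac1m+\left(1-\tfrac1m\right)^{K+1}y_n.\tag{4}$$
As $y_0=1/2$, we always have $my_n\ge1$.

We claim that $\beta\ge4$ whenever $x\in I$ and $my_n\le4$. Put $\omega_k=\gamma m\hat x_k=\gamma my_n(1-1/m)^k$. Then
$$b_k\ge\frac{\omega_k}{(m/H+\omega_k)^2}.$$
Fix an integer $j$ with $j(0.4e)^j\ge640$, which exists because $0.4e>1$, and let $C=2\cdot4^{j+1}$. For $jm\le k<(j+1)m$ we have $m/H\le1/C\le\omega_k\le4e^{-j}$. Hence $b_k\ge1/(4\omega_k)\ge e^j/16$. Also $0.5/m\le1-z\le0.6/m$, so $z^m\ge0.4$, and these $k$ have total weight at least $\frac j4(0.4)^{j+1}$. Thus $\beta\ge j(0.4e)^j/160\ge4$, as claimed.

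Together with $\beta\ge0$, the claim gives $1-\beta\le my_n-3$ on $I$ for every possible $y_n$. So the drift in episode $n$ satisfies $h_n\le\Gamma_1(my_n-2)$ when $x_n\in I$.

We may assume that $\sum\alpha_n^2$ is small, since the theorem is otherwise vacuous. An episode that starts in $I$ then has quit probability at most $1/m$ throughout. Comparison with a geometric variable gives $\mathbb E_n(1-1/m)^{K+1}\le1/2$, where $\mathbb E_n$ conditions on earlier episodes. By (4), $\mathbb E_n[my_{n+1}]\le1+my_n/2$. Therefore
$$h_n\le2m\Gamma_1\,(y_n-\mathbb E_ny_{n+1})\qquad\text{when }x_n\in I.\tag{5}$$

*The interval is rarely crossed.* Suppose $N$ is the first index with $x_N<1/(2m)$, and let $l<N$ be the last index with $x_l$ to the right of $I$. Then $\phi_N-\phi_l$ is at least a fixed positive constant. This increase consists of one step of size $O(\alpha_0)$, the drift $\sum_{l<n<N}\alpha_nh_n$ accumulated in $I$, and a block of the $\zeta_n$.

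For the Bayesian trainer the accumulated drift is nonpositive. For the forgetful trainer, (5) bounds it by $2m\Gamma_1$ times
$$\sum_{l<n<N}\alpha_n(y_n-y_{n+1})+\sum_{l<n<N}\alpha_n(y_{n+1}-\mathbb E_ny_{n+1}).$$
The first sum is at most $\alpha_0$, by summation by parts. The second is a block of a martingale with increments at most $\alpha_n$. In both cases, Lemma 2 and Doob's inequality show that a crossing has probability $O(\sum\alpha_n^2)$.

*Convergence in (a).* Here $h$ is a continuous function of $\phi$ alone. Suppose $\liminf\phi_n<\limsup\phi_n$. Between these limits there is an interval on which $h\le0$ throughout or $h\ge0$ throughout, and it is crossed infinitely often in both directions. This is impossible, because the steps tend to zero and $\sum\zeta_n$ converges. So $\phi_n$ converges in the extended reals, and $\pi_n$ converges. $\Box$

Smaller learning rates thus drive the probability of failure to one. In (a), the failure occurs even though the trainer knows the exact policy at the start of every episode.

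## 4 E-COACH Under Long-Memory Feedback

To show that the order $m\approx H$ in Theorem 1(a) is the right one, we first compute the ratchet term in an arbitrary MDP. From here on the trainer is Bayesian, with prior centered on $\pi$. Write
$$\varepsilon=H/m,\qquad A_t=A^\pi(s_t,a_t).$$

### 4.1 The Ratchet Term

Fix the history up to $s=s_t$. Suppose one takes action $c$ at $s$ and then follows $\hat\pi_t$. Let $\tau\ge1$ be the time of the first return to $s$, with $\tau=\infty$ if there is none. Define
$$u_c=1-\mathbb E\gamma^\tau,\qquad \Lambda=\sum_c\big(m\pi(s,c)+N_t(s,c)\big)u_c,\qquad \rho_c=\frac{u_c}{\Lambda+u_c}.$$
Since $1/H\le u_c\le1$ and $\Lambda\ge m\sum_c\pi(s,c)u_c$, we have
$$\frac1\Lambda\le\varepsilon,\qquad\rho_c\le\varepsilon,\qquad\sum_c\pi(s,c)\rho_c\le\frac1m,\qquad\sum_c\pi(s,c)\rho_c^2\le\frac{\varepsilon^2}H.\tag{6}$$
Also define $\xi_t(s')=\sum_c\hat\pi_t(s',c)A^\pi(s',c)$ and $X_t=\max_{s'}|\xi_t(s')|$. Advantages have mean zero under $\pi$, so
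$$\xi_t(s')=\frac{\sum_{j<t}\mathbf 1\{s_j=s'\}A_j}{m+N_t(s')}.\tag{7}$$

**Lemma 3:** For every history, with $a=a_t$,
$$b_t=\frac{1-u_a}{\Lambda+u_a}\,f_t\qquad\text{and}\qquad|f_t-A_t|\le2HX_tu_a.$$

**Proof:** We use the performance difference identity (Kakade and Langford, 2002): $V^{\nu'}-V^\nu$ is the value function of $\nu'$ for the state reward $\sum_c\nu'(\cdot,c)A^\nu(\cdot,c)$.

Put $M=m+N_t(s)+1$. By this identity, $\Delta=U_{t+1}-U_t$ is the value function of $\hat\pi_{t+1}$ for a reward equal to $f_t/M$ at $s$ and zero elsewhere. The two references agree away from $s$, so $\gamma(T\Delta)(s,c)=(1-u_c)\Delta(s)$ for every $c$. The Bellman equation at $s$ becomes $\Delta(s)(\Lambda+u_a)/M=f_t/M$. This proves the first claim.

Likewise, $D=U_t-V^\pi$ is the value function of $\hat\pi_t$ for the reward $\xi_t$, so $|D|\le HX_t$. Let $s'_1,s'_2,\dots$ be the states visited after taking $a$ at $s$ and following $\hat\pi_t$. Splitting at the first return gives
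$$f_t-A_t=\gamma(TD)(s,a)-D(s)=\mathbb E\sum_{1\le j<\tau}\gamma^j\xi_t(s'_j)-u_aD(s).$$
Since $\mathbb E\sum_{0\le j<\tau}\gamma^j=Hu_a$, each of the two terms is at most $HX_tu_a$ in absolute value. $\Box$

Combining Lemma 3 with (6) and (7), we get
$$|b_t|\le\varepsilon|A_t|+2HX_t\rho_{a_t}\le\varepsilon|A_t|+2\varepsilon^2\sum_{j<t}|A_j|.\tag{8}$$

### 4.2 E-COACH's Expected Update

For the rest of Section 4, assume exploring starts: $\mu_{\min}=\min_s\mu(s)>0$. The stay-or-quit task satisfies this assumption.

Given the history up to $s_t$, let $q_t(a)$ be the expected discounted feedback from step $t$ onward if the agent takes $a$ and then follows $\pi$. Define the *effective advantage* $\tilde A^\pi$ by
$$\tilde Q^\pi(s,a)=\frac{\mathbb E\sum_t\gamma^t\mathbf 1\{s_t=s\}q_t(a)}{d^\pi(s)},\qquad\tilde A^\pi(s,a)=\tilde Q^\pi(s,a)-\sum_c\pi(s,c)\tilde Q^\pi(s,c).$$
These series converge uniformly and $d^\pi\ge\mu_{\min}$, so $\tilde A^\pi$ is continuous on the compact set of all stationary policies. Exchanging the sums in the definition of $g$ gives
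$$g(s,a)=d^\pi(s)\,\pi(s,a)\,\tilde A^\pi(s,a).$$
The true gradient is the same expression with $A^\pi$ in place of $\tilde A^\pi$. We compare the two using the inner product $\langle\psi,\psi'\rangle_\pi=\sum_{s,a}d^\pi(s)\pi(s,a)\psi(s,a)\psi'(s,a)$.

**Theorem 2:** For every such MDP and every stationary policy $\pi$,
$$\|\tilde A^\pi-A^\pi\|_\pi\le(2\varepsilon+5\varepsilon^2)\,\|A^\pi\|_\pi.$$

**Proof:** For a process $Y$, write $\|Y\|^2=\mathbb E\sum_t\gamma^tY_t^2$. Put $\Sigma=\|A^\pi\|_\pi$, which is also the norm of the process $A_t$.

Let $\psi=A^\pi-\tilde A^\pi$, $\psi_t=\psi(s_t,a_t)$, and $Z_k=\sum_{t<k}\psi_t$. The $\psi_t$ are martingale differences, so
$$\|Z\|^2\le\sum_k\gamma^k\sum_{t<k}\mathbb E\psi_t^2\le H\|\psi\|_\pi^2.$$
The numerators in (7) are also martingales. Bounding the maximum over states by a sum gives $\mathbb EX_t^2\le m^{-2}\sum_{j<t}\mathbb EA_j^2$. Hence
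$$\sqrt H\,\|X\|\le\varepsilon\Sigma.\tag{9}$$

Let $\bar b_k$ be the expectation of $b_k$ given the history up to $s_k$. Multiply Lemma 1 by $\gamma^t\psi_t$, take expectations, and sum over $t$. The baseline drops out, leaving
$$\|\psi\|_\pi^2=\langle\psi,A^\pi-\tilde A^\pi\rangle_\pi=\mathbb E\sum_k\gamma^k(\psi_kb_k+Z_k\bar b_k).$$
By the Cauchy–Schwarz inequality,
$$\|\psi\|_\pi\le\|b\|+\sqrt H\,\|\bar b\|.\tag{10}$$

For the first term, (6), (8), and (9) give
$$\|b\|\le\varepsilon\Sigma+2\varepsilon\sqrt H\,\|X\|\le(\varepsilon+2\varepsilon^2)\Sigma.$$

For the second term we must gain a factor $\sqrt H$. The coefficient in Lemma 3 can be written as
$$\frac{1-u_c}{\Lambda+u_c}=\frac1\Lambda-\Big(1+\frac1\Lambda\Big)\rho_c.$$
The part $1/\Lambda$ does not depend on the action, so it vanishes when averaged against $A^\pi(s_t,\cdot)$. Let $\sigma_t^2=\sum_c\pi(s_t,c)A^\pi(s_t,c)^2$. Lemma 3 and (6) give
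$$|\bar b_t|\le(1+\varepsilon)\sum_c\pi(s_t,c)\rho_c|A^\pi(s_t,c)|+2HX_t\sum_c\pi(s_t,c)\rho_c\le\frac{(1+\varepsilon)\varepsilon}{\sqrt H}\sigma_t+2\varepsilon X_t.$$
Since $\|\sigma\|=\Sigma$, (9) yields $\sqrt H\|\bar b\|\le(\varepsilon+3\varepsilon^2)\Sigma$. Substituting both bounds into (10) completes the proof. $\Box$

The rate $H/m$ cannot be improved. On the stay-or-quit task, (2) shows that $\tilde A^\pi=(1-\beta)A^\pi$. At $x=1/H$, (3) gives $\beta\ge\gamma H/(16m)$ for all $m\ge H$.

### 4.3 Limits of E-COACH

Because the error in Theorem 2 is relative, it leads to exact optimality.

**Theorem 3:** The following hold almost surely in every finite MDP with $\mu_{\min}>0$.

(a) If $m\ge4H$ and $\pi_n$ converges, then its limit is optimal.

(b) If $m\ge8H^3\sqrt{|\mathcal A|}/\mu_{\min}$, then $V^{\pi_n}\to V^*$, with no assumption of convergence.

**Proof:** In both cases the factor in Theorem 2 is at most $13/16$. We first show in each case that
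$$V^{\pi_n}\text{ converges}\qquad\text{and}\qquad\|A^{\pi_n}\|_{\pi_n}\to0.\tag{11}$$

*Case (a).* Let $\pi$ be the limit, and suppose $\|\tilde A^\pi\|_\pi>0$. Then some state has two actions in the support of $\pi$ whose effective advantages have opposite signs. By Lemma 2, the difference of their logits diverges, which is a contradiction. So $\|\tilde A^\pi\|_\pi=0$. Theorem 2 now forces $\|A^\pi\|_\pi=0$, giving (11).

*Case (b).* Let $\kappa=\max_s\sum_a\pi(s,a)|A^\pi(s,a)|$, so that $\kappa\le\sqrt{|\mathcal A|}\,\|\nabla J\|_2/\mu_{\min}$. By (1) and (8),
$$\|g-\nabla J\|_2\le2\varepsilon\kappa\sum_k\gamma^k(k+1)(1+2\varepsilon k)\le4\varepsilon H^2\kappa\le\tfrac12\|\nabla J\|_2.$$
The derivatives of $J$ in $\theta$ of each fixed order are bounded. Lemma 2 therefore gives
$$\mathbb E_nJ(\theta_{n+1})\ge J(\theta_n)+\tfrac12\alpha_n\|\nabla J(\theta_n)\|_2^2-O(\alpha_n^2).$$
Hence $\sum\alpha_n\|\nabla J(\theta_n)\|_2^2<\infty$ almost surely.

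Let $\Psi(\theta)$ be either $V^{\pi_\theta}(s)$ or $\|\nabla J(\theta)\|_2^2$. It has bounded first and second derivatives, and $\|\nabla\Psi\|_2=O(\|\nabla J\|_2)$. By Taylor's theorem, its increments are square-summable martingale differences plus absolutely summable terms. So $\Psi(\theta_n)$ converges. The limit of $\|\nabla J\|_2^2$ must be zero, since $\sum\alpha_n=\infty$. As $\|A^\pi\|_\pi^2\le H\|\nabla J\|_1$, we obtain (11).

*Actions outside the support.* We claim that if $\|A^\pi\|_\pi=0$, then
$$|\tilde A^\pi(s,a)-A^\pi(s,a)|\le\tfrac{13}{16}|A^\pi(s,a)|\qquad\text{for all }(s,a).\tag{12}$$
On the support of $\pi$, both sides vanish by Theorem 2. Otherwise, replace $\pi(s,\cdot)$ by $(1-\eta)\pi(s,\cdot)+\eta\delta_a$. Advantages change by $O(\eta)$, so their new squared norm is $\eta\,d^\pi(s)A^\pi(s,a)^2+O(\eta^2)$. Apply Theorem 2 to the new policy, square, and keep only the $(s,a)$ term on the left. Dividing by $\eta$ and letting $\eta\to0$ proves (12).

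*Optimality.* This step adapts the argument of Agarwal et al. (2021) for exact softmax gradients. By (11), $A^{\pi_n}$ has a limit $A_\infty$. Suppose $A_\infty(s,a)>0$, and drop $s$ from the notation.

The logit of action $c$ has drift $\pi_n(c)v_n(c)$, where $v_n(c)=d^{\pi_n}(s)\tilde A^{\pi_n}(s,c)$. Apply (12) to the limit points of $\pi_n$. It shows that $v_n(c)\to0$ if $A_\infty(c)=0$. Otherwise $v_n(c)$ eventually has the sign of $A_\infty(c)$ and stays away from zero. In particular, $\theta_n(a)$ is bounded below.

Let $B$ be the set of actions $c$ with $\theta_n(c)-\theta_n(a)\to\infty$. An action $c\notin B$ is of one of three kinds.

1. If $A_\infty(c)>0$, its drift is eventually nonnegative.
2. If $A_\infty(c)<0$, then either its total drift is finite or $\theta_n(c)\to-\infty$. In the second case its drift is $o(\pi_n(a))$.
3. If $A_\infty(c)=0$, choose $L$ such that $\theta_n(c)-\theta_n(a)\le L$ infinitely often. For large $n$, this difference has negative drift whenever it is at most $L+1$. Since $\sum\zeta_n$ converges, it eventually stays below $L+1$. So $\pi_n(c)=O(\pi_n(a))$, and the drift of $c$ is $o(\pi_n(a))$.

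The drift of $a$ itself is eventually at least a constant times $\pi_n(a)$. It follows that $\sum_{c\notin B}\theta_n(c)$ is bounded below. E-COACH conserves $\sum_c\theta_n(c)$, while every logit in $B$ tends to infinity. So $B$ is empty.

By (11), every action with $A_\infty(c)\ne0$ has probability tending to zero, including $a$. By item 3, so does every other action. This is impossible. Hence $A_\infty\le0$, and every limit point of $\pi_n$ is optimal. $\Box$

Theorems 1(a) and 3(a) place the memory needed to exclude suboptimal limits between $H/25$ and $4H$, for $H\ge50$.

## 5 Original COACH

COACH with trace decay $\lambda=0$ solves the stay-or-quit task for every $m$. Each feedback signal has the correct sign, so each update increases $\phi$. If $\phi$ stayed bounded, every episode would end almost surely, and the first step of episode $n$ would add at least a constant times $\alpha_n$. This contradicts $\sum\alpha_n=\infty$, so the probability of quitting tends to zero.

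Without a trace, however, COACH ignores delayed reward. One might hope that some other trace handles both kinds of feedback. Consider the rules whose update over an episode is proportional to
$$\sum_{t\le k}w_{t,k}\,f_k\,\nabla\log\pi(s_t,a_t),$$
with $w_{t,t}$ nonincreasing in $t$. E-COACH has $w_{t,k}=\gamma^k$, and COACH has $w_{t,k}=\lambda^{k-t}$. Call a rule *reward-sound* if, under reward feedback, its expected update at $\theta=0$ favors the strictly better action in every deterministic terminating task with a single two-way decision.

**Theorem 4:** Let $H\ge25m$. On the stay-or-quit task with the Bayesian trainer, the expected update of every reward-sound rule favors quitting at $x=1/(2m)$. Its mean flow from $\theta=0$ therefore never has return above $2m$.

**Proof:** Consider a decision at step $t$ between reward $r$ at once and reward $r'$ at step $k$. The expected update of the logit difference is a positive multiple of $w_{t,t}r-w_{t,k}r'$. It must have the sign of $r-\gamma^{k-t}r'$ whenever the latter is nonzero. Hence $w_{t,t}>0$ and $w_{t,k}=w_{t,t}\gamma^{k-t}$.

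By Lemma 1, the drift of $\phi$ on the stay-or-quit task is then
$$2x(1-x)\sum_tw_{t,t}(1-x)^t\sum_{k\ge t}z^{k-t}(1-b_k),$$
with $z$ and $b_k$ as in Theorem 1. Normalize these weights to a distribution on $(t,k)$. Because $w_{t,t}$ is nonincreasing, the mean of $t$ is at most $(1-x)/x$. The mean of $k-t+1$ is $1/(1-z)\le1/x$. So the mean of $k+1$ is at most $2/x$, and (3) applies unchanged. The drift at $x=1/(2m)$ is negative. $\Box$

## 6 Comparison With Other Algorithms

E-COACH changes its policy locally. A planner could instead model the trainer and choose the behavior that maximizes
$$F=\mathbb E\sum_t\gamma^tf_t.$$
Suppose training has succeeded, so that the trainer's prior is centered on a policy $\pi^*$ that is optimal in every state. We ask whether such a learner continues to act optimally. For a possibly history-dependent strategy, let $G=J(\pi^*)-J$ be its loss in return. The start distribution is now arbitrary.

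**Theorem 5:**

(a) If $m\ge2H^{3/2}$, then in every MDP a strategy maximizes $F$ if and only if $G=0$.

(b) If $H\le m\le H^{3/2}/13$, there are a two-action MDP and an optimal policy $\pi^*$ for which every maximizer of $F$ has $G\ge H/640$.

**Proof:** Take $\pi=\pi^*$ in Section 4.1. Then $A_t\le0$ and $G=\mathbb E\sum_t\gamma^t|A_t|$. Lemma 1 gives $F=-G-\mathbb E\sum_t\gamma^tb_t$. Inequality (8) holds for every history, so
$$|F+G|\le(\varepsilon+2H\varepsilon^2)\,G.\tag{13}$$
In (a) the coefficient is less than one. Thus $F=0$ when $G=0$, and $F<0$ otherwise.

For (b), let $n=\lceil H\rceil$. Every action earns reward 1, and the start state is $\mathsf o$. The transitions, for $1\le i\le n$, are as follows.

| State | **wait** | **go** |
|---|---|---|
| $\mathsf o$ | $\mathsf o$ | $\mathsf y_1$ or end of episode, each with probability $\frac12$ |
| $\mathsf y_i$ | $\mathsf y_i$ | $\mathsf z_i$ |
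| $\mathsf z_i$ | $\mathsf y_i$ or $\mathsf o$, each with probability $\frac12$ | $\mathsf y_{i+1}$ |
| $\mathsf y_{n+1}$ | $\mathsf y_{n+1}$ | $\mathsf y_{n+1}$ |

Let $\pi^*$ always wait, so that $V^*=H$ everywhere. Consider the policy that always goes. It makes one mistake, at $\mathsf o$, and has $G=\gamma H/2$. We show that it profits from the trainer's lowered opinion of $\mathsf o$ at every $\mathsf y_i$.

Put $L_t=H-U_t\ge0$. After the first step, the reference goes at $\mathsf o$ with probability $1/(m+1)$. The Bellman equation there gives $(1+m/H)L_t(\mathsf o)\ge\gamma H/2$. Since $m\ge H$, we get $L_t(\mathsf o)\ge\gamma H\varepsilon/4$ for all $t\ge1$.

Steps from $\mathsf o$, $\mathsf z_i$, and $\mathsf y_{n+1}$ have $b_t=0$, because any successor state has value $H$ under both $\hat\pi_t$ and $\hat\pi_{t+1}$.

With probability $1/2$, the agent visits each $\mathsf y_i$ at time $t=2i-1$. At that time the reference still waits at $\mathsf y_i$ and $\mathsf z_i$. Hence
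$$f_t=-\tfrac12\gamma^2L_t(\mathsf o),\qquad1-u_{\text{go}}\ge\tfrac12\gamma^2,\qquad\Lambda+u_{\text{go}}\le\frac mH+1\le\frac2\varepsilon.$$
Lemma 3 gives $-b_t\ge\gamma^5H\varepsilon^2/32$. Also, $\sum_{i\le n}\gamma^{2i-1}\ge\gamma(1-e^{-2})H/2$.

The hypotheses imply $H\ge169$ and $H\varepsilon^2\ge169$. Therefore
$$F\ge-\frac H2+\frac{\gamma^6(1-e^{-2})}{128}H^2\varepsilon^2\ge-\frac H2+\frac{H^2\varepsilon^2}{160}\ge\frac{H^2\varepsilon^2}{320}.$$
A maximizer earns at least this much. Since $\varepsilon\le1$, (13) shows that it also satisfies $F\le2H\varepsilon^2G$. Hence $G\ge H/640$. $\Box$

Lidayan et al. (2025) prove that a shaping term preserves optimal behavior in all problems only if it is potential-based on histories. Theorem 5(a) does not conflict with this. Their result ranges over all problems for a given shaping term, whereas $b_t$ is built from the problem's own value functions.

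## 7 Conclusion

We asked how far E-COACH's guarantee under advantage feedback extends to trainers who estimate the agent's policy. For a Bayesian trainer, memory of order $H$ is necessary and sufficient to exclude suboptimal limits. Below that order, E-COACH can lose almost all of the return, and the mean dynamics of every reward-sound trace in Section 5 fail in the same way. A learner that maximizes feedback globally requires memory of order $H^{3/2}$.

Two questions remain open. For the forgetful trainer we proved only the lower bound. For the Bayesian trainer with $m\ge4H$ we proved that any limit is optimal, but our proof of unconditional convergence needs a memory that grows with the size of the MDP.

## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22(98), 2021.

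Carroll, M., Foote, D., Siththaranjan, A., Russell, S., and Dragan, A. AI alignment with changing and influenceable reward functions. *ICML*, 2024. arXiv:2405.17713.

Devlin, S. and Kudenko, D. Dynamic potential-based reward shaping. *AAMAS*, 2012.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Lidayan, A., Dennis, M., and Russell, S. BAMDP shaping: A unified framework for intrinsic motivation and reward shaping. *ICLR*, 2025. arXiv:2409.05358.

MacGlashan, J., Ho, M. K., Loftin, R., Peng, B., et al. Interactive learning from policy-dependent human feedback. arXiv:1701.06049, 2017.

Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

Shah, I., Halpern, D., Asadi, K., and Littman, M. L. Convergence of a human-in-the-loop policy-gradient algorithm with eligibility trace under reward, policy, and advantage feedback. arXiv:2109.07054, 2021.

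Weitzman, M. L. The "ratchet principle" and performance incentives. *Bell Journal of Economics*, 11(1):302–308, 1980.
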